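\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{sketch}{\begin{proof}[Proof Sketch]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Est}{\operatorname{Est}}

\title{Constant Time Graph Neural Networks via a Moment Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks are often evaluated on large graphs by sampling a few neighbors of each visited node. Sato, Yamada, and Kashima proved that this procedure reaches any prescribed accuracy and confidence with a number of queries that does not depend on the graph. We give a short, self-contained proof of their theorem under the same assumptions. The proof tracks one moment of the error through the layers and applies Markov's inequality once, at the output. It needs neither Hoeffding's inequality nor a union bound. For Lipschitz networks of depth $L$, it gives error below $\varepsilon$ with probability at least $1-\delta$ from $O(\varepsilon^{-2L}\log^L(1/\delta))$ queries, which removes the $\log(1/\varepsilon)$ terms of the original bound. The guarantees for gradients, graph attention networks, and graph convolutional networks, originally proved by separate error analyses, become special cases.
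\end{abstract}

\section{Introduction}

A graph neural network (GNN) computes the embedding of a node from the embeddings of its neighbors. In a social network or a Web graph, two or three rounds of this recursion can reach a large part of the input. The usual remedy, introduced with GraphSAGE \cite{sage}, is to replace each neighborhood by a small random sample.

The main theorem of Sato, Yamada, and Kashima \cite[Theorems 1 and 2]{syk} justifies this remedy. If the inputs are bounded and the normalized messages and the updates are uniformly continuous, then the sampled embedding $\hat z_v$ satisfies
\[
\Pr[\,|\hat z_v-z_v|\ge\varepsilon\,]\le\delta
\]
for sample sizes that are independent of the graph. For Lipschitz networks the theorem comes with an explicit rate.

The original proof makes every recursive call accurate at the same time. At each layer it divides both $\varepsilon$ and $\delta$ among several events, applies Hoeffding's inequality coordinate by coordinate, invokes the induction hypothesis with two different sets of parameters, and takes a union bound over the sampled neighbors. However, the messages are averaged, so they only need to be accurate on average. The $L^p$ norm of an average is at most the largest $L^p$ norm of its terms, whatever their number and their dependence. If we measure the error in this norm, there are no events to combine and no failure probability to divide.

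\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We derive both the uniformly continuous case and the Lipschitz rate from one recursion, \eqref{eq:rec} below. The probabilistic inequalities taken without proof are Minkowski's and Markov's.
\item We obtain a sharper bound (Table~\ref{tab}), with the same sample size in every layer.
\item We deduce the other positive results of \cite{syk} for node embeddings by applying the main theorem to suitable networks.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The two analyses of neighbor sampling. The last two rows concern Lipschitz networks of fixed depth $L$, with $\varepsilon,\delta\le1/2$.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
 & Sato et al.\ \cite{syk} & This paper\\
\midrule
Carried through the layers & tolerance and failure probability & one moment\\
Recursive calls combined by & union bound & triangle inequality\\
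Gradients, GATs, GCNs & separate error analyses & special cases\\
Samples in inner layers & $O(\varepsilon^{-2}\log\frac1{\varepsilon\delta})$ & $O(\varepsilon^{-2}\log\frac1\delta)$\\[2pt]
Queries & $O(\varepsilon^{-2L}\log^{L-1}\frac1{\varepsilon\delta}\,\log\frac1\delta)$ & $O(\varepsilon^{-2L}\log^L\frac1\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Sampling in Graph Neural Networks}
Gilmer et al.\ \cite{mpnn} formulated the message passing framework, and Hamilton et al.\ \cite{sage} proposed neighbor sampling. The query model, the assumptions, and the estimator used here are those of Sato et al.\ \cite{syk}. They also proved a lower bound for one layer and several inapproximability results, which we do not revisit. Chen and Luss \cite{chenluss} proved consistency of a gradient estimator based on layer-wise sampling. Cong et al.\ \cite{cong} analyzed the bias and variance of sampled gradients by viewing a GNN as a multi-level composition. Cordonnier et al.\ \cite{cordonnier} used McDiarmid's inequality to show that GNNs converge on large random graphs. In our setting the graph is arbitrary, and only the algorithm is random.

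\subsection{Nested Monte Carlo Methods}
Neighbor sampling is a nested Monte Carlo estimator, and the closest precedent for our argument is the work of Rainforth et al.\ \cite{pitfalls,nesting}. They use Minkowski's inequality to separate the sampling error at one level from the error inherited from the level below. Our decomposition \eqref{eq:split} is the same. Their bound for repeated nesting concerns Lipschitz functions and the mean squared error. It therefore does not cover uniformly continuous networks, and through Chebyshev's inequality it gives sample sizes proportional to $1/\delta$ rather than $\log(1/\delta)$. \c{S}en et al.\ \cite{sen} obtained explicit mean squared and high probability bounds for nested expectations with Lipschitz integrands, and designed multilevel estimators with a better dependence on $\varepsilon$. Our subject is the unmodified neighbor sampling algorithm.

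The remaining ingredients are classical, and we prove what we use. A bounded uniformly continuous function is Lipschitz up to any additive error; see Vanderbei \cite{vanderbei}. Even moments of an independent sum can be bounded by counting repeated indices; see Tao \cite[Section 2.1]{tao}. Carrying a derivative along with each value is forward-mode differentiation, due to Wengert \cite{wengert}. Our contribution is to combine them into a short proof of the full theorem.

\section{Background}

\subsection{Notations}
A node $v$ has neighbor set $\N(v)$, degree $\deg(v)$, and feature $x_v$. An edge has feature $e_{vu}$, and $\theta$ is the parameter vector. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random vector $X$, let $\|X\|_p=(\E|X|^p)^{1/p}$. Logarithms are natural.

\subsection{Node Embedding Model}
Fix the depth $L$, the dimensions, the message functions $M_{lvu}$, and the update functions $U_l$. Put $m_{lvu}=\deg(v)M_{lvu}$, so that the sum of the messages becomes an average. The network computes $z_v^{(0)}=x_v$ and, for $l=1,\dots,L$,
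\begin{equation}\label{eq:model}
h_v^{(l)}=\frac1{\deg(v)}\sum_{u\in\N(v)}m_{lvu}\bigl(z_v^{(l-1)},z_u^{(l-1)}\bigr),
\qquad
z_v^{(l)}=U_l\bigl(z_v^{(l-1)},h_v^{(l)}\bigr).
\end{equation}
Both functions also take $\theta$ as an argument, and $m_{lvu}$ also takes $e_{vu}$. We suppress these arguments. At an isolated node the aggregate is zero, both exactly and in the algorithm.

\subsection{Problem Formulation}
The task is to estimate $z_v^{(L)}$ for a given node $v$. A query returns the degree of a node, its feature, or its $i$-th neighbor together with the edge feature. Each query and each evaluation of a message or update function has constant cost.

Let $\F$ be the family of all $U_l$ and all $m_{lvu}$, over all input graphs. Call a family of maps \emph{regular} if, on each bounded set, its members have a common bound and a common modulus of continuity. Call it \emph{Lipschitz regular} if, on each bounded set, they have a common bound and a common Lipschitz constant. We keep the numbering of \cite{syk}.

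\begin{description}
\item[Assumption 1] $|x_v|$, $|e_{vu}|$, and $|\theta|$ are at most a fixed constant $B$.
\item[Assumption 2] $\F$ is regular.
\item[Assumption 3] The Jacobians of the members of $\F$ exist and form a regular family.
\item[Assumption 4] $\F$ is Lipschitz regular.
\item[Assumption 5] The Jacobians exist and form a Lipschitz regular family.
\end{description}

Assumptions 3 and 5 concern gradients only. That the bounds and moduli are common to all nodes is implicit in the statements of \cite{syk} and is used in its proofs; see equations (3), (7), and (9) and Lemma 17 there. Such uniformity is necessary. Otherwise the plain sum of the neighbors' features would qualify, and no fixed number of samples can find a single nonzero leaf in an arbitrarily large star.

\section{Main Results}

\subsection{Constant Time Embedding Approximation}

Algorithm~\ref{alg} is the estimator of \cite[Algorithm 2]{syk}. Each recursive call uses fresh randomness. The calls $\Est(l-1,v)$ in lines 3 and 4 may also be replaced by one call whose value is reused; the proofs apply to both versions.

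\begin{algorithm}[ht]
\caption{$\Est(l,v)$: neighbor sampling with sample sizes $r_1,\dots,r_L$}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{if} $l=0$ \textbf{then return} $\hat z_v^{(0)}=x_v$
\STATE draw $u_1,\dots,u_{r_l}$ independently and uniformly from $\N(v)$
\STATE $\hat h_v^{(l)}\leftarrow\frac1{r_l}\sum_{i=1}^{r_l}m_{lvu_i}\bigl(\Est(l-1,v),\Est(l-1,u_i)\bigr)$
\STATE \textbf{return} $\hat z_v^{(l)}=U_l\bigl(\Est(l-1,v),\hat h_v^{(l)}\bigr)$
\end{algorithmic}
\end{algorithm}

Part (a) of the following theorem is Theorem 1 of \cite{syk}, and part (b) strengthens Theorem 2 there.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] Under Assumptions 1 and 2, there is an integer $r=r(\varepsilon,\delta)$ such that, for every input, every node $v$, and all $r_1,\dots,r_L\ge r$,
\[
\Pr\bigl[\,|\hat z_v^{(L)}-z_v^{(L)}|\ge\varepsilon\,\bigr]\le\delta .
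\]
\item[(b)] Under Assumptions 1 and 4, any integer $r\ge C\varepsilon^{-2}\lceil\log(1/\delta)\rceil$ has this property, where $C$ depends only on the model and $B$. Hence $O(\varepsilon^{-2L}\log^L(1/\delta))$ queries suffice for $\varepsilon,\delta\le1/2$.
\end{enumerate}
\end{theorem}

\begin{sketch}
In the norm $\|\cdot\|_{2k}$, a layer multiplies the error by at most a constant and adds a sampling error $O(\sqrt{k/r})$. Without the Lipschitz condition, this holds up to an arbitrarily small additive term. Take $k=1$ for (a) and $k=\lceil\log(1/\delta)\rceil$ for (b).
\end{sketch}

Section~\ref{sec:proofs} contains the full proofs.

\subsection{Constant Time Gradient Approximation}

The next statement covers Theorems 4 and 5 of \cite{syk}. The estimate is differentiated with the sampled nodes held fixed.

\begin{corollary}\label{cor:grad}
Under Assumptions 1, 2, and 3, Theorem~\ref{thm:main}(a) holds for the error $|\partial_\theta\hat z_v^{(L)}-\partial_\theta z_v^{(L)}|$. Under Assumptions 1, 4, and 5, so does Theorem~\ref{thm:main}(b).
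\end{corollary}

\begin{sketch}
The pair $(z_v,\partial_\theta z_v)$ is the embedding of another network of the form \eqref{eq:model}.
\end{sketch}

\subsection{Constant Time Approximation of GATs and GCNs}

Graph convolutional networks (GCNs) \cite{gcn} and graph attention networks (GATs) \cite{gat} both set $z_v^{(l)}=\sigma(W_lh_v^{(l)})$. In a GCN, the message from $u$ is $z_u^{(l-1)}/\sqrt{\deg(v)\deg(u)}$. In a GAT, $h_v^{(l)}$ is the weighted mean of the neighbors' embeddings with weights $w_l(z_v^{(l-1)},z_u^{(l-1)})$, where
\[
w_l(p,q)=\exp\bigl(\mathrm{LeakyReLU}(\phi_l^\top[W_lp,W_lq])\bigr).
\]
Here $W_l$ and $\phi_l$ are parts of $\theta$. The sampled GAT takes the corresponding weighted mean of the estimates at $u_1,\dots,u_{r_l}$. The following covers Propositions 6 and 12 of \cite{syk}.

\begin{corollary}\label{cor:models}
Let Assumption 1 hold and let $\sigma$ be Lipschitz. The conclusion of Theorem~\ref{thm:main}(b) holds for GATs. It also holds for GCNs on graphs whose ratios $\deg(v)/\deg(u)$ along edges are at most a fixed constant, on which $C$ may depend.
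\end{corollary}

\begin{sketch}
Such GCNs satisfy Assumption 4. For GATs, a weighted mean is a quotient of two averages, as already used in \cite{syk}, and one message can carry both.
\end{sketch}

\section{Conclusion}

The constant time guarantee for neighbor sampling follows from a moment bound for one sample mean and the triangle inequality. Passing to probabilities only at the output shortens the proof and removes the $\log(1/\varepsilon)$ terms, which came from the union bound. Gradients and attention need no further probabilistic argument, because both are computed by ordinary message passing on longer vectors.

\section{Proofs}\label{sec:proofs}

Part (a) of Theorem~\ref{thm:main} uses the following lemma only for $k=1$, where it is the usual variance bound for a mean.

\begin{lemma}\label{lem:mean}
Let $Y_1,\dots,Y_s$ be independent random vectors with $\E Y_i=0$ and $|Y_i|\le D$. For every integer $k\ge1$,
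\[
\Bigl\|\frac1s\sum_{i=1}^sY_i\Bigr\|_{2k}\le2D\sqrt{k/s}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
The left side is at most $D$, so we may assume $k\le s$. Expand
\[
\E\Bigl|\sum_iY_i\Bigr|^{2k}=\sum_{i_1,\dots,i_{2k}}\E\bigl[\langle Y_{i_1},Y_{i_2}\rangle\cdots\langle Y_{i_{2k-1}},Y_{i_{2k}}\rangle\bigr].
\]
Each term is at most $D^{2k}$. A term vanishes if some index occurs exactly once, since the product is then linear in a centered vector independent of the others. Every remaining term has at most $k$ distinct indices, so there are at most $\binom sk k^{2k}\le(es/k)^kk^{2k}\le(4sk)^k$ of them. Take the $2k$-th root and divide by $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption 4 implies Assumption 2, so the first two steps serve both parts.

\medskip
\noindent\textbf{Constants.}
The inputs are bounded, the members of $\F$ have a common bound on each bounded set, and averaging preserves a bound. Applying this $L$ times gives a number $R$ that bounds the norm of every embedding, normalized message, and aggregate, exact or sampled, for all inputs and sample sizes.

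For every $\eta>0$ there is $K>0$ such that all $f\in\F$ satisfy
\begin{equation}\label{eq:lip}
|f(p,q)-f(p',q')|\le K\bigl(|p-p'|+|q-q'|\bigr)+\eta
\end{equation}
whenever $p,q,p',q'$ have norm at most $R$ and the suppressed arguments satisfy Assumption 1. Indeed, choose $t>0$ such that the left side is at most $\eta$ when $|p-p'|+|q-q'|\le t$, and take $K=2S/t$, where $S>0$ bounds every $|f|$ on this domain. Under Assumption 4, we may take $\eta=0$.

\medskip
\noindent\textbf{Recursion.}
Fix integers $k,r\ge1$ and put
\[
a_l=\sup\|\hat z_v^{(l)}-z_v^{(l)}\|_{2k},
\qquad
b_l=\sup\|\hat h_v^{(l)}-h_v^{(l)}\|_{2k},
\]
where the suprema run over all inputs, all nodes, and all sample sizes $r_1,\dots,r_L\ge r$. Then $a_0=0$. We claim that, for every pair $(K,\eta)$ satisfying \eqref{eq:lip},
\begin{equation}\label{eq:rec}
b_l\le2Ka_{l-1}+\eta+4R\sqrt{k/r},
\qquad
a_l\le K(a_{l-1}+b_l)+\eta .
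\end{equation}
The second inequality is \eqref{eq:lip} for $U_l$, followed by Minkowski's inequality. For the first, let $v$ be a non-isolated node. Let $\hat X_i$ be the $i$-th summand in line 3 of the algorithm, and let $X_i=m_{lvu_i}(z_v^{(l-1)},z_{u_i}^{(l-1)})$ be the exact message along the same edge. Then
\begin{equation}\label{eq:split}
\hat h_v^{(l)}-h_v^{(l)}=\frac1{r_l}\sum_i(\hat X_i-X_i)+\frac1{r_l}\sum_i\bigl(X_i-h_v^{(l)}\bigr).
\end{equation}
Conditionally on $u_i$, each of the two calls in $\hat X_i$ has error at most $a_{l-1}$ in the norm $\|\cdot\|_{2k}$. The same therefore holds unconditionally. By \eqref{eq:lip} and Minkowski's inequality, each $\hat X_i-X_i$, and hence the first average, has norm at most $2Ka_{l-1}+\eta$. The exact embeddings are not random, so the vectors $X_i-h_v^{(l)}$ are independent. They are centered by \eqref{eq:model} and bounded by $2R$. Lemma~\ref{lem:mean} bounds the norm of the second average by $4R\sqrt{k/r}$, which proves \eqref{eq:rec}.

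Finally, Markov's inequality gives, for every input and node,
\begin{equation}\label{eq:markov}
\Pr\bigl[\,|\hat z_v^{(L)}-z_v^{(L)}|\ge\varepsilon\,\bigr]\le(a_L/\varepsilon)^{2k}.
\end{equation}

\medskip
\noindent\textbf{Part (a).}
Take $k=1$ and let $r\to\infty$. Suppose that $a_{l-1}\to0$. Since $K$ does not depend on $r$, the first inequality in \eqref{eq:rec} gives $\limsup b_l\le\eta$ for every $\eta>0$, so $b_l\to0$. The second then gives $a_l\to0$ in the same way. Thus $a_L\to0$, and the right side of \eqref{eq:markov} is at most $\delta$ for large $r$.

\medskip
\noindent\textbf{Part (b).}
With $\eta=0$, \eqref{eq:rec} gives $a_l\le(K+2K^2)a_{l-1}+4KR\sqrt{k/r}$. Hence
\[
a_L\le A\sqrt{k/r},\qquad\text{where}\quad A=4KR\sum_{j=0}^{L-1}(K+2K^2)^j .
\]
For $k=\lceil\log(1/\delta)\rceil$ and $r\ge4A^2k/\varepsilon^2$, the right side of \eqref{eq:markov} is at most $4^{-k}\le\delta$. When all sample sizes equal $r$, each call makes at most $2r+1$ recursive calls and $O(r)$ queries of its own, and a call at level $0$ makes one query. The total is $O(r^L)$.
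\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grad}]
Replace each feature $x_v$ by $(x_v,0)$ and each $f\in\F$ by
\[
\bar f\bigl((p,P),(q,Q)\bigr)=\bigl(f,\ (\partial_pf)P+(\partial_qf)Q+\partial_\theta f\bigr),
\]
where $f$ and its derivatives are evaluated at $(p,q)$, and the matrices $P,Q$ have one column per parameter. Differentiation commutes with averaging, and the sampled nodes do not depend on $\theta$. By the chain rule, the new network therefore has exact embeddings $(z_v^{(l)},\partial_\theta z_v^{(l)})$ and sampled embeddings $(\hat z_v^{(l)},\partial_\theta\hat z_v^{(l)})$.

Sums and products preserve both kinds of regularity, the latter because $|JP-J'P'|\le|J-J'||P|+|J'||P-P'|$. So the maps $\bar f$ form a regular family under Assumptions 2 and 3, and a Lipschitz regular family under Assumptions 4 and 5. Apply Theorem~\ref{thm:main} to the new network.
\end{proof}

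\begin{proof}[Proof of Corollary~\ref{cor:models}]
For a GCN, $m_{lvu}(p,q)=\sqrt{\deg(v)/\deg(u)}\,q$ and $U_l(p,q)=\sigma(W_lq)$. The bound on the degree ratios gives Assumption 4.

In a GAT, exact or sampled, each aggregate is zero or a convex combination of embeddings from the preceding layer. All embeddings are thus bounded independently of the input and the sample sizes, and all weights that occur are at least some constant $c>0$. Define
\[
m_{lvu}(p,q)=w_l(p,q)\,(q,1),
\qquad
U_l\bigl(p,(g,t)\bigr)=\sigma\Bigl(\frac{W_lg}{\max\{t,c\}}\Bigr).
\]
These are $2L$ maps, each Lipschitz on bounded sets, so Assumption 4 holds. Layer by layer, this network and its sampled version reproduce the GAT and the sampled GAT. Indeed, at a non-isolated node $t$ is an average of weights, so $t\ge c$ and $g/t$ is the weighted mean. Theorem~\ref{thm:main}(b) applies in both cases.
\end{proof}

\end{document}
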